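# Recyclage des valeurs rejetées en tirages exacts : une loi en racine d-ième

Claude

*Autonomous unpublished manuscript*

Statistiques/*Statistics*

**Résumé** – Nous étudions l'acceptation-rejet lorsque la fonction d'acceptation est connue et que les propositions ont $d$ composantes indépendantes de lois inconnues. En recombinant les composantes rejetées, on obtient d'autres tirages exacts et indépendants. Pour des composantes sans atome, nous déterminons le nombre asymptotique optimal de propositions par tirage à un facteur $O(d)$ près, et avec sa constante exacte lorsque les constantes de rejet marginales sont négligeables.

# Recycling rejected values into exact draws: a d-th root law

**Abstract** – *We consider accept-reject sampling with a known acceptance function and proposals made of $d$ independent components with unknown laws. The usual method spends $M$ proposals per draw. We show that rejected components can be recombined into further draws that are exact and independent, using a distribution from the Lovász local lemma. For every Borel acceptance function and atomless components, this attains the smallest possible long-run number of proposals per draw up to a factor $4ed$. When the rejection constants of proper subsets of the components are negligible, the optimum is asymptotic to $\kappa_dM^{1/d}$, where $\kappa_d=\sup_{u>0}\log(1+u^d)/(du)$. Cost is measured in proposals, not in arithmetic operations.*

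**Version française abrégée.** — Conserver une proposition $z$ de loi $g$ avec probabilité $\omega(z)$ coûte $M=1/\int\omega\,dg$ propositions par tirage de $f=M\omega g$. Casella et Robert [2] ont fait servir les rejets au calcul d'une intégrale. Nous cherchons à en extraire d'autres tirages exacts lorsque $g$ est un produit de $d$ lois inconnues. Seules les propositions sont comptées.

Avec $N$ propositions, on forme $N^d$ vecteurs de loi $g$. La loi de Shearer accepte chacun d'eux avec une probabilité proportionnelle à $\omega$, de façon indépendante pour des vecteurs disjoints et exclusive pour des vecteurs qui se recouvrent. Si l'existence de cette loi est certifiée à partir des seules valeurs inutilisées, les vecteurs acceptés forment un échantillon exact de $f$.

À chaque ensemble $S$ de composantes est attachée une constante de rejet $M_S$. Posons $B=\max_S M_S^{1/|S|}$. Le coût asymptotique par tirage est au plus $4dB$ et, pour des composantes sans atome, aucune méthode exacte ne descend sous $B/e$. Si de plus $M_S=o(M^{|S|/d})$ pour $0<|S|<d$, le coût optimal est équivalent à $\kappa_dM^{1/d}$.

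---

**1. The Accept–Reject Algorithm with independent components.–** Let $\omega$ be a Borel function from a product $E_1\times\dots\times E_d$ of Polish spaces to $[0,1]$, with supremum $1$. Let $g=g_1\otimes\dots\otimes g_d$ satisfy $\rho=\int\omega\,dg>0$. Keeping a proposal $z\sim g$ with probability $\omega(z)$ gives a draw from $f=\omega g/\rho$, at an average price of $M=1/\rho$ proposals.

Casella and Robert ([2], [3]) brought the rejected proposals into the estimate of an integral, and set aside the case where an i.i.d. sample is required. That is the case studied here. The components of $N$ proposals can be recombined into $N^d$ vectors with law $g$, and many of these may be acceptable even if all $N$ proposals are rejected. The difficulty is to choose among overlapping vectors so that those chosen are exactly i.i.d. from $f$, knowing neither $g$ nor $\rho$.

Recombination is used for estimation in [8]. For exact simulation, the mix-and-match method of [1] pairs two halves of an object and relies on the conditional probability of a match. Ensemble rejection sampling [5] extracts one path of a state-space model from a pool; we borrow from it the idea of a bound computed from the unselected values. The constraint $x_1=\dots=x_d$ with a common discrete law is treated in [15], and partial rejection sampling [6] redraws the variables of violated local constraints. To our knowledge, the optimal cost for a general $\omega$ has not been determined.

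As for Bernoulli factories [11], we count calls to the generator. An *exact sampler* knows $\omega$ and $n$. It reads independent proposals, may use auxiliary randomness, stops after $T_n$ proposals, and returns $n$ points. For **every** product $g$ with $\rho>0$, the time $T_n$ must be almost surely finite and the output must have law $f^{\otimes n}$. The suprema below are universally measurable, which is all we ask of a sampler.

A *pool* $Z$ of size $N$ consists of the $dN$ labelled *values* making up $N$ proposals. For a set $A$ of values, let $A_j$ be its part in component $j$. For $S\subset[d]=\{1,\dots,d\}$, put
$$W_S(A)=\sup_{x_S}\ \sum_{y\in\prod_{j\notin S}A_j}\omega(x_S,y),\qquad V_S(Z)=N^{|S|-d}\,W_S(Z),$$
where $x_S$ ranges over $\prod_{i\in S}E_i$. Thus $V_{[d]}=1$ and $\mathbb EV_\emptyset=\rho$.

**Lemma 1.1.** – *The expectation of any convex, coordinatewise nondecreasing function of $(V_S(Z))_S$ is nonincreasing in $N$, and*
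$$P(|V_S-\mathbb EV_S|>u)\le2e^{-2Nu^2/d}.\tag{1.1}$$
*Hence $V_S/\rho$ converges in probability to a constant $M_S$. Moreover,*
$$M_S\ge\sup_{x_S}\frac1\rho\int\omega(x_S,y)\,g_{S^c}(dy),\tag{1.2}$$
*with equality if the functions $\omega(x_S,\cdot)$ form a Glivenko–Cantelli class for $g_{S^c}$.*

*Proof.* – Each $V_S$ is a supremum of linear functionals of the product $\hat g$ of the $d$ empirical measures. For a pool of size $N+1$, the measure $\hat g$ is the average of those obtained by deleting one value from each component. Jensen's inequality gives the monotonicity. One value changes $V_S$ by at most $1/N$, so (1.1) is the bounded differences inequality [10].

Moving the expectation inside the supremum gives (1.2). Finally, $\hat g$ is the average, over all permutations within components, of the empirical measure of the $N$ vectors so formed. Its expected uniform deviation is therefore at most that of an i.i.d. sample, which gives the case of equality. ■

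The right side of (1.2) is $\sup df_S/dg_S$, the rejection constant of the marginal on $S$, and $M_{[d]}=M$. Set
$$B=\max_{S\ne\emptyset}M_S^{1/|S|},\qquad \kappa_s=\sup_{u>0}\frac{\log(1+u^s)}{su}.$$
Then $M^{1/d}\le B\le M$. We have $\kappa_1=1$, $\kappa_2\approx0.402$, $\kappa_3\approx0.375$, and $1/e\le\kappa_s<1$ for $s\ge2$.

**Theorem 1.2.** –

(a) *There is an exact sampler such that, for every $g$,*
$$\limsup_{n\to\infty}\mathbb ET_n/n\le\min(M,4dB).$$

(b) *If the $g_i$ are atomless, every exact sampler satisfies, for all $n$,*
$$\mathbb ET_n/n\ \ge\ \max_{S\neq\emptyset}\kappa_{|S|}M_S^{1/|S|}\ \ge\ B/e.$$

(c) *Let $d\ge2$ and $c>\kappa_d$. There are $\delta>0$, depending only on $c$ and $d$, and an exact sampler such that*
$$\limsup_{n\to\infty}\mathbb ET_n/n\le cM^{1/d}$$
*for every $g$ with $M_S\le\delta M^{|S|/d}$ for all $0<|S|<d$.*

Taking $S=[d]$ in (b) shows that $\kappa_d$ cannot be lowered in (c). Example 5.3 shows that the factor $d$ cannot be removed from (a). The three parts are proved in the next three sections.

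**2. Improving on the Accept–Reject Sample.–** A *tuple* $\tau$ consists of one value from each component. A *matching* $\mu$ is a set of disjoint tuples, and $Z\setminus\mu$ is the set of values it leaves unused. For $\lambda>0$, put
$$p_\tau=\lambda\omega(\tau),\qquad p_\mu=\prod_{\tau\in\mu}p_\tau .$$
The *degree* of a value $v$ is $\sum_{\tau\ni v}p_\tau$.

**Lemma 2.1.** – *Suppose that, given a pool $Z$ of size $N$, each nonempty matching $\mu$ is returned with probability $p_\mu U_{|\mu|}(Z\setminus\mu)$, where $U_k$ is a function of the unused values alone. Given that $k\ge1$ tuples are returned, these tuples, in random order, are i.i.d. from $f$.*

*Proof.* – There are $(N!/(N-k)!)^d$ ordered matchings of size $k$. For each of them, the tuples are i.i.d. from $g$ and independent of the unused values, which form a pool $Z'$ of size $N-k$. The probability of returning $(dx_1,\dots,dx_k)$ is thus
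$$\frac{\lambda^k}{k!}\Big(\frac{N!}{(N-k)!}\Big)^d\,\mathbb EU_k(Z')\ \prod_{j=1}^k\omega(x_j)g(dx_j).\qquad■$$

For $d=1$, independent acceptances have this form, with $U=\prod(1-p_\tau)$ over the rejected values. In general we replace this product by
$$q(A)=\sum_{\mu\text{ matching in }A}(-1)^{|\mu|}p_\mu .$$
The next lemma is classical. The distribution is Shearer's [13], the induction is that of the local lemma (see [12]), and the case $d=2$ goes back to [7]. We use the convention $0^0=1$.

**Lemma 2.2.** – *Let $0<\theta\le1/d$, and suppose all degrees in $Z$ are at most $\theta(1-\theta)^{d-1}$. Then $0\le q(A)\le e^{-\lambda W_\emptyset(A)}$ for $A\subset Z$, and*
$$P(\mu)=p_\mu\,q(Z\setminus\mu)\tag{2.1}$$
*is a probability distribution on matchings. Under it, $|\mu|$ has mean $a=\lambda W_\emptyset(Z)$ and variance at most $a$.*

*Proof.* – For $v\in A$,
$$q(A)=q(A\setminus v)-\sum_{v\in\tau\subset A}p_\tau\, q(A\setminus\tau).\tag{2.2}$$
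We show by induction on $|A|$ that
$$(1-\theta)\,q(A\setminus v)\le q(A)\le\Big(1-\sum_{v\in\tau\subset A}p_\tau\Big)q(A\setminus v).$$
The induction hypothesis, applied $d-1$ times, gives
$$0\le q(A\setminus v)\le q(A\setminus\tau)\le(1-\theta)^{1-d}q(A\setminus v).$$
Substitution in (2.2) completes the induction. The bounds on $q$ follow from $q(\emptyset)=1$.

For any $A$, summing over matchings in $A$,
$$\sum_\mu p_\mu q(A\setminus\mu)=\sum_\nu p_\nu\sum_{\mu\subset\nu}(-1)^{|\nu|-|\mu|}=1.$$
So (2.1) is a distribution. Taking $A=Z\setminus\nu$ shows that $P(\mu\supset\nu)=p_\nu$ for every matching $\nu$. Hence $\mathbb E|\mu|=a$ and $\mathbb E|\mu|(|\mu|-1)\le a^2$. ■

We take $\theta=1/d$. The bound on the degrees is then $\gamma=(d-1)^{d-1}/d^d$, which lies in $[1/(ed),1/d]$.

For useful values of $\lambda$, some pools violate this bound, and merely discarding them would bias the output. We therefore certify the bound from the unused values. For real $m\ge1$, let
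$$D_m(A)=\max_i\sum_{S\ni i}m^{|S|-1}W_S(A).$$
This is nondecreasing in $m$ and in $A$. *If at most $m$ arbitrary values are added to each component of $A$, all degrees are at most $\lambda D_m(A)$.* To see this, sort the tuples through a value of component $i$ by the set $S$ consisting of $i$ and the components where they use an added value.

A *round* with parameters $(N,\lambda)$ is the following procedure.

1. Draw a pool $Z$ of size $N$. If some degree exceeds $\gamma$, return nothing.
2. Draw $\mu$ from (2.1).
3. Return $\mu$ if it is nonempty and $\lambda D_{|\mu|}(Z\setminus\mu)\le\gamma$. Otherwise return nothing.

**Proposition 2.3.** – *For all $N$, $\lambda$ and $g$, the tuples returned by a round are, given their number and in random order, i.i.d. from $f$. If $\lambda D_m(Z)\le\gamma$, the test of step 1 is passed and $\mu$ is returned whenever $1\le|\mu|\le m$.*

*Proof.* – The condition of step 3 implies that of step 1. The probability of returning $\mu$ is therefore
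$$p_\mu\, q(Z\setminus\mu)\,\mathbb I\{\lambda D_{|\mu|}(Z\setminus\mu)\le\gamma\},$$
and Lemma 2.1 applies. The second assertion follows from the monotonicity of $D$. ■

Exactness is preserved if $(N,\lambda)$ is chosen from an independent pilot pool. It is also preserved if we decide whether to continue, by further rounds or by accept-reject, from the number of tuples returned.

To tune the round, put
$$F_Z(r)=\max_i\sum_{S\ni i}r^{-|S|}V_S(Z),\qquad\text{so that}\qquad mD_m(Z)=N^dF_Z(N/m).\tag{2.3}$$
Let $R>0$ be the root of
$$\max_i\sum_{S\ni i}M_SR^{-|S|}=\gamma.\tag{2.4}$$
Then $R\le4dB$, because
$$\sum_{S\ni i}(4d)^{-|S|}\le\frac{e^{1/4}}{4d}\le\frac1{ed}\le\gamma.\tag{2.5}$$

*Proof of Theorem 1.2(a).* – We obtain the sharper bound $\min(M,R)$. Draw a pilot $Y$ of size $\ell=\lceil\sqrt n\rceil$. Set $\hat\rho=V_\emptyset(Y)+1/\ell$, and let $\hat R$ solve $F_Y(\hat R)=\gamma\hat\rho$. Then $\hat\rho\to\rho$ and $\hat R\to R$ in probability. The variables $1/\hat\rho$ are uniformly integrable: they never exceed $\ell$, and by (1.1) they exceed $2/\rho$ with probability exponentially small in $\ell$.

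If $\hat R\ge1/\hat\rho$, use accept-reject. Otherwise run one round with
$$\varepsilon=n^{-1/8},\quad m=(1+\varepsilon)^2n,\quad N=\max(\ell,\lceil m\hat R\rceil),\quad\lambda=\frac{(1+\varepsilon)n}{N^d\hat\rho}.$$
Keep the first $n$ tuples, completing by accept-reject if there are fewer.

Since $N\ge\ell$, Lemma 1.1 gives
$$V_\emptyset(Z)=\hat\rho\,(1+O_P(\varepsilon^2)),\qquad V_S(Z)\le V_S(Y)(1+O_P(\varepsilon^2)).$$
By (2.3),
$$\lambda D_m(Z)\le\frac{F_Z(\hat R)}{(1+\varepsilon)\hat\rho}\le\gamma\,\frac{1+O_P(\varepsilon^2)}{1+\varepsilon},$$
which is at most $\gamma$ with probability tending to one. By Lemma 2.2, $|\mu|=(1+\varepsilon)n(1+O_P(\varepsilon^2))$, which lies in $[n,m]$ with probability tending to one.

The completion thus costs $o(n)$ on average, and
$$\mathbb ET_n/n\le o(1)+\mathbb E\big[M\,\mathbb I_{\hat R\ge1/\hat\rho}+(N/n)\,\mathbb I_{\hat R<1/\hat\rho}\big]\longrightarrow\min(M,R).\qquad■$$

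There is also a bound for each fixed $n$.

**Proposition 2.4.** – *Let $N_n$ be the least $N$ such that a pool of size $N$ satisfies $\mathbb EF_Z(N/n)\le\gamma\rho$. There is an exact sampler with $\mathbb ET_n\le CN_n$ for all $n$ and $g$, where $C$ is an absolute constant. If changing one coordinate multiplies $\omega$ by at most $b$, then $N_n\le\lceil4dbn\rceil$.*

*Proof.* – For $N=1,2,4,\dots$, draw a pilot $Y$ of size $N$. If $W_\emptyset(Y)>0$, run a round of size $N$ with $\lambda=60n/W_\emptyset(Y)$. Stop when a round returns at least $n$ tuples.

Let $m=1920n$. By Lemma 1.1, $N_m\le1920N_n$, and $\mathbb EF_Z(N/m)\le\gamma\rho$ for all $N\ge N_m$. Fix such an $N$.

Two uniformly chosen tuples share exactly the components in $S$ with probability at most $N^{-|S|}$. In that case the expected product of their $\omega$-weights is at most $\rho^2M_S$, by (1.2). Since $\rho M_S\le\mathbb EV_S$,
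$$\operatorname{var}(V_\emptyset/\rho)\le\sum_{S\ne\emptyset}M_SN^{-|S|}\le\frac1m\sum_i\sum_{S\ni i}M_S(m/N)^{|S|}\le\frac{d\gamma}m\le\frac1m .$$
So $V_\emptyset(Y)$ and $V_\emptyset(Z)$ lie in $[\rho/2,3\rho/2]$ except with probability at most $8/m$. By (2.3) and Markov's inequality, $mD_m(Z)\le16\gamma\rho N^d$ except with probability at most $1/16$.

On these events, $\lambda D_m(Z)\le\gamma$ and $20n\le a\le180n$. Chebyshev's inequality then gives $n\le|\mu|\le m$ except with probability at most $1/18$. Each stage with $N\ge N_m$ thus fails with probability below $1/8$ and uses at most $2N$ proposals. Summing over stages gives $\mathbb ET_n\le10N_m$.

Under the last hypothesis, $V_S\le b^{|S|}V_\emptyset$ for every pool, and (2.5) applies. ■

**Remark 2.5.** – Step 2 can be run without computing $q$. Let $d\ge2$, let the degrees be at most $\Delta=\theta(1-\theta)^{d-1}$, and let $q_t$ be $q$ with weights $tp_\tau$. Starting from $A=Z$, remove each $\tau\subset A$ at rate $p_\tau q_t(A\setminus\tau)/q_t(A)$. Since $\partial_tq_t(A)=-\sum_{\tau\subset A}p_\tau q_t(A\setminus\tau)$, the forward equations are solved by $t^{|\mu|}p_\mu q_t(Z\setminus\mu)$. At $t=1$ this is (2.1).

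By thinning Poisson clocks of rates $p_\tau(1-\theta)^{-d}$, it suffices to toss coins of probability
$$s(A,v)=(1-\theta)\,q_t(A\setminus v)/q_t(A).$$
Define a trial as follows. Pick $\tau$ with $v\in\tau\subset A$ with probability $tp_\tau/\Delta$, failing if none is picked. Then require success from the $d-1$ coins that remove its other values in turn from $A\setminus v$. If $y$ is the success probability of a trial, (2.2) reads $s(A,v)=\sum_{k\ge0}(1-\theta)\theta^ky^k$. A geometric number of trials therefore produces the coin, as in [11].

Each coin calls at most $(d-1)\theta/(1-\theta)$ others on average. For $\theta<1/d$, step 2 thus needs at most $4da/(1-d\theta)$ coins on average. Tabulating the weights and computing the $W_S$ may still be expensive, and we make no claim about that cost.

**3. Limits of the improvement.–** A sampler must allow for rare values that it has not yet seen but that would carry much of the target. This gives the lower bound.

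*Proof of Theorem 1.2(b).* – Fix $S$ with $s=|S|\ge1$, a number $t>0$, a pool $Y$ of size $N$, and a point $x_S$. Let $h$ be the product of the $g_i$ for $i\in S$ and of the empirical measures of $Y_j$ for $j\notin S$. Obtain $h'$ from $h$ by replacing $g_i$ with $(g_i+t\delta_{x_i})/(1+t)$ for $i\in S$. Write
$$\rho_Y=\int\omega\,dh,\qquad w=\int\omega(x_S,y)\,h_{S^c}(dy),$$
and suppose $\rho_Y>0$.

Let $G=\{z:z_i\ne x_i\text{ for all }i\in S\}$. As the $g_i$ are atomless, the target of $h$ gives $G$ mass $1$. The target of $h'$ gives it mass at most $\rho_Y/(\rho_Y+t^sw)$. Since $h'\ge(1+t)^{-s}h$, exactness under $h$ implies
$$P_{h'}(T_n=k,\ \text{all outputs in }G)\ge(1+t)^{-sk}P_h(T_n=k).$$
Sum over $k$, use exactness under $h'$, and optimise over $x_S$:
$$\sum_k(1+t)^{-sk}P_h(T_n=k)\le\big(1+t^sV_S(Y)/\rho_Y\big)^{-n}.$$
If $\rho_Y=0$, we bound the left side by $1$.

Now average over $Y$ and let $N\to\infty$. In probability, $V_S(Y)\to\rho M_S$, and $\rho_Y\to\rho$ by bounded differences. Conditionally on no label of $Y$ being picked twice, the first $k$ proposals from $h$, averaged over $Y$, are i.i.d. from $g$. That event has probability at least $1-dk^2/N$. Hence $\mathbb E\,P_h(T_n=k)\to P_g(T_n=k)$, and
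$$\mathbb E_g(1+t)^{-sT_n}\le(1+t^sM_S)^{-n}.$$
Jensen's inequality gives $st\,\mathbb ET_n\ge n\log(1+t^sM_S)$. Put $t=uM_S^{-1/s}$ and optimise over $u$. ■

In particular, for atomless components nothing can be gained when $d=1$.

Some global knowledge of $\omega$, such as the suprema $W_S$, is also indispensable. Consider a procedure that is exact for every $\omega$ and only evaluates $\omega$ at tuples of its own pool. For atomless $g$, it runs identically if $\omega$ is set to $1$ on a slice $\{z_1=x_1\}$. This change makes $M_{\{1\}}=M$, so the procedure needs $nM$ proposals on average.

**4. The exact constant.–** To reach $\kappa_d$, we must use the weights (2.1) on pools where Shearer's distribution need not exist. Let $d\ge2$ and $\kappa_d<c<1$, and put $\lambda=c^{-d}n^{1-d}$. Call a set $A$ of values *thin* if
$$W_S(A)\le\delta n^{d-|S|}\qquad\text{for all }0<|S|<d.$$
Subsets of thin sets are thin. Degrees within a thin set are at most $c^{-d}\delta$, which we take to be at most $\gamma$. Call a matching $\mu$ *admissible* if $Z\setminus\mu$ is thin and
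$$\big||\mu|-n\big|\le\varepsilon n,\qquad|\lambda W_\emptyset(Z\setminus\mu)-n|\le\varepsilon n .$$
For such $\mu$, Lemma 2.2 applied to $Z\setminus\mu$ gives
$$0\le q(Z\setminus\mu)\le e^{-(1-\varepsilon)n}.\tag{4.1}$$

**Lemma 4.1.** – *Take $\varepsilon$ small enough, then $\delta$ small enough, then $n$ large enough, with thresholds depending only on $c$, $d$ and the preceding choices. Then every pool $Z$ satisfies*
$$\sum_{\mu\text{ admissible}}p_\mu\, q(Z\setminus\mu)\le1.$$

*Proof.* – If all degrees in $Z$ are at most $\gamma$, this follows from Lemma 2.2. Suppose that some degree exceeds $\gamma$ and that an admissible $\mu_0$ exists. Let $X$ be the set of values used by $\mu_0$, so that $|X_i|\le2n$, and let $A=Z\setminus X$. Below, $C$ depends only on $c$ and $d$.

*A core that must be covered.* Start from $K=X$. As long as some admissible matching leaves more than $\varepsilon n$ values of $K$ unused, delete those values from $K$. This stops after at most $2d/\varepsilon$ steps. At the end, $X\setminus K$ is a union of at most $2d/\varepsilon$ thin sets, and every admissible matching uses all but at most $\varepsilon n$ values of $K$.

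Call a tuple *mixed* if it lies neither inside $K$ nor inside $A$. The tuples meeting both $X$ and $A$ have total weight $\sum p_\tau$ at most
$$\lambda\sum_{0<|S|<d}(2n)^{|S|}W_S(A)\le C\delta n.$$
The other mixed tuples lie in $X$ and have a value in $X\setminus K$, say in component $j$. Fixing their other $d-1$ values and using thinness with $S=[d]\setminus\{j\}$ bounds their total weight by
$$\lambda d(2n)^{d-1}(2d/\varepsilon)\,\delta n.$$
So mixed tuples weigh at most $\eta n$ in total, where $\eta=C\delta/\varepsilon$.

*The core is large.* Let $v$, in component $i$, have degree above $\gamma$. By the same two estimates, the tuples through $v$ whose other values are not all in $K$ weigh at most
$$\lambda\sum_{S\ni i,\ S\neq[d]}(2n)^{|S|-1}W_S(A)+\lambda d(2n)^{d-2}(2d/\varepsilon)\,\delta n\le C\delta/\varepsilon .$$
For small $\delta$ this is below $\gamma/2$, so $\lambda\prod_{j\ne i}|K_j|\ge\gamma/2$. Thus $\max_j|K_j|\ge2x_0n$, where $x_0>0$ depends only on $c$ and $d$.

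*Counting.* The matchings with $k$ tuples inside $K$, $l$ mixed tuples and $r$ tuples inside $A$ have total weight at most
$$\Big[\lambda^k(k!)^{d-1}\prod_i\binom{|K_i|}k\Big]\,\frac{(\eta n)^l}{l!}\,\frac{((1+\varepsilon)n)^r}{r!}.\tag{4.2}$$
At most $(2n+1)^3$ triples $(k,l,r)$ arise from admissible matchings, and we consider only these.

The bracket is at most $(\lambda(2n)^d)^k/k!\le e^{Cn}$, and the last factor is at most $e^{2n}$. If $l>\varepsilon n$ and $\delta$ is small, (4.2) is therefore at most $e^{(C+2)n}(e\eta/\varepsilon)^{\varepsilon n}\le e^{-n}$.

If $l\le\varepsilon n$, the covering property gives $k\le|K_i|\le k+2\varepsilon n$ for all $i$. Hence $x=\min(k/n,1)\ge x_0$ once $\varepsilon\le x_0/2$. Also $k/n=x+O(\varepsilon)$ and $r/n=1-x+O(\varepsilon)$. The binomial coefficients contribute $e^{O(n\varepsilon\log(1/\varepsilon))}$, and the middle factor is at most $e^{\eta n}\le e^{\varepsilon n}$. By Stirling's formula, the product of (4.2) and the bound (4.1) is at most
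$$\exp\Big\{n\Big[H(x)+dx\log\frac x{ec}+O\big(\varepsilon\log\tfrac1\varepsilon\big)\Big]+O(\log n)\Big\},$$
where $H(x)=-x\log x-(1-x)\log(1-x)$.

For every $u>0$, concavity of the logarithm and the definition of $\kappa_d$ give
$$H(x)+dx\log u\le\log(1+u^d)\le d\kappa_du .$$
With $u=x/\kappa_d$, this yields
$$H(x)+dx\log\frac x{ec}\le-dx\log\frac c{\kappa_d}\le-dx_0\log\frac c{\kappa_d}<0.$$
For small $\varepsilon$, every triple thus contributes an exponentially small amount, uniformly in $Z$. The sum is below $1$ for large $n$. ■

*Proof of Theorem 1.2(c).* – Take $\hat\rho$ as in the proof of (a), and draw a fresh pool of size $N=\lceil cn\hat\rho^{-1/d}\rceil$. Return each admissible $\mu$ with probability $p_\mu q(Z\setminus\mu)$, and nothing otherwise. By (4.1) and Lemma 4.1, this is possible for every pool. Admissibility depends only on $|\mu|$ and $Z\setminus\mu$, so Lemma 2.1 gives exactness for every $g$.

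Now let $g$ satisfy the hypothesis. Then $N/n\to cM^{1/d}$ in probability and in mean. By Lemma 1.1, in probability,
$$\frac{\lambda W_\emptyset(Z)}n\to1,\qquad\frac{W_S(Z)}{n^{d-|S|}}\to c^{d-|S|}M_SM^{-|S|/d}<\delta\quad(0<|S|<d).$$
So $Z$ is thin with probability tending to one. The procedure then amounts to drawing $\mu$ from (2.1) and keeping it if it is admissible.

By Lemma 2.2, $|\mu|/n\to1$ in probability. Removing at most $2n$ tuples lowers $\lambda W_\emptyset$ by at most $2dnc^{-d}\delta$, which is below $\varepsilon n/2$ for small $\delta$. Hence at least $(1-\varepsilon)n$ tuples are returned with probability tending to one.

Run this procedure with $\lceil n/(1-\varepsilon)\rceil$ in place of $n$, and use accept-reject if it fails or if $n$ is small. The limiting cost per draw is at most $cM^{1/d}/(1-\varepsilon)$. Since $c$ can be taken arbitrarily close to $\kappa_d$ and $\varepsilon$ arbitrarily small, the result follows. ■

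**5. Magnitude of the improvement.–** In the first two examples, $g=\mathcal N(0,I_d)$, which the sampler does not know, and $\omega(x)=\exp(-x^TQx/2)$ with $Q$ positive semidefinite. The sections $\omega(x_S,\cdot)$ form a bounded VC-subgraph class, hence a Glivenko–Cantelli class [14]. Lemma 1.1 gives
$$M_S=(\det\Sigma_{SS})^{-1/2},\qquad\Sigma=(I+Q)^{-1}.$$

**Example 5.1.** – To condition on a sum with tolerance $\sigma$, take $\omega(x)=\exp\{-(\sum x_i)^2/2\sigma^2\}$. Then
$$M=\sqrt{1+d/\sigma^2},\qquad M_S=\sqrt{\frac{d+\sigma^2}{d-|S|+\sigma^2}}\le\sqrt d\quad(|S|<d).$$
By Theorem 1.2(b) and (c), the optimal long-run cost is asymptotic to $\kappa_dM^{1/d}$ as $\sigma\to0$. The table gives bounds that hold at a fixed $\sigma$.

| $d$ | 2 | 3 | 5 |
|---|---|---|---|
| Accept-reject, $M$ | $1.4\cdot10^6$ | $1.7\cdot10^6$ | $2.2\cdot10^6$ |
| Sampler of Section 2, at most $R$ | 2382 | 230 | 35 |
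| Any exact sampler, at least $\kappa_dM^{1/d}$ | 478 | 45 | 6.8 |

**Table 5.1.** – Long-run proposals per draw for $\sigma=10^{-6}$, computed from (2.4) and Theorem 1.2(b).

**Example 5.2.** – Monte Carlo fusion [4] draws one value from each of $d$ sub-posteriors and first applies the weight $\omega(x)=\exp\{-\sum(x_i-\bar x)^2/2\sigma^2\}$. Put $b=\sqrt{1+\sigma^{-2}}$. Then $M=b^{d-1}$, while $\Sigma\succeq b^{-2}I$ gives $B\le b$. For Gaussian components, recycling lowers the long-run cost of this stage from $b^{d-1}$ proposals to at most $4db$.

**Example 5.3.** – Let $g$ be uniform on $[0,1]^d$. Let $I$ and $J$ be disjoint subintervals of length $1/b$, and let $\omega$ be the indicator of $I^d\cup J^d$. Then $M_S=b^{|S|}/2$ for $S\neq\emptyset$, so $B\le b$.

Obtain $g'$ by multiplying each marginal density by $1+s$ on $I$ and by $1-s$ on $J$, and let $f'$ be its target. Wald's identity and the data processing inequality give
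$$\mathbb E_gT_n\cdot\mathrm{KL}(g\|g')\ge n\,\mathrm{KL}(f\|f');$$
see [9] for such ratios in exact simulation. As $s\to0$, the two divergences are asymptotic to $ds^2/b$ and $d^2s^2/2$ respectively. Every exact sampler therefore has $\mathbb ET_n\ge ndB/2$, and here the sampler of Section 2 is optimal in the long run within a factor $8$, in every dimension.

**Références bibliographiques**

[1] R. Arratia et S. DeSalvo, Probabilistic divide-and-conquer: a new exact simulation method, with integer partitions as an example, *Combin. Probab. Comput.*, 25, 2016, p. 324–351.

[2] G. Casella et C.P. Robert, Recyclage dans les méthodes d'acceptation-rejet, rapport BU-1281-M, Cornell University, 1995.

[3] G. Casella et C.P. Robert, Rao-Blackwellisation of sampling schemes, *Biometrika*, 83, 1996, p. 81–94.

[4] H. Dai, M. Pollock et G. Roberts, Monte Carlo fusion, *J. Appl. Probab.*, 56, 2019, p. 174–191.

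[5] G. Deligiannidis, A. Doucet et S. Rubenthaler, Ensemble rejection sampling, arXiv:2001.09188, 2020.

[6] H. Guo, M. Jerrum et J. Liu, Uniform sampling through the Lovász local lemma, *J. ACM*, 66, 2019.

[7] O.J. Heilmann et E.H. Lieb, Theory of monomer-dimer systems, *Comm. Math. Phys.*, 25, 1972, p. 190–232.

[8] J. Kuntz, F.R. Crucinio et A.M. Johansen, Product-form estimators: exploiting independence to scale up Monte Carlo, *Stat. Comput.*, 32, 2022.

[9] Z. Li et T. Liu, Ranking experiments under sequential sampling, arXiv:2608.19897, 2026.

[10] C. McDiarmid, On the method of bounded differences, *Surveys in Combinatorics*, Cambridge University Press, 1989, p. 148–188.

[11] Ş. Nacu et Y. Peres, Fast simulation of new coins from old, *Ann. Appl. Probab.*, 15, 2005, p. 93–115.

[12] A.D. Scott et A.D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, *J. Stat. Phys.*, 118, 2005, p. 1151–1261.

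[13] J.B. Shearer, On a problem of Spencer, *Combinatorica*, 5, 1985, p. 241–245.

[14] A.W. van der Vaart et J.A. Wellner, *Weak Convergence and Empirical Processes*, New York, Springer, 1996.

[15] *Exact probability powering from samples alone at the collision scale*, prépublication, arXiv:2612.47133.
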